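# A SHORT PROOF THAT THE ADJUSTMENT OPERATOR OF A RESIDUAL NETWORK SOLVES A CONVECTION DIFFUSION EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A residual network can be regarded as the image of a base classifier under an evolution operator. The main theorem of *A Framework of Deep Neural Networks via the Solution Operator of Partial Differential Equations* says that, under six assumptions, this operator gives the unique viscosity solution of a convection diffusion equation with Lipschitz coefficients. We give a short, self-contained proof. The coefficients are limits of first and second moments along one sequence of time steps, and a single consistency statement yields both the equation and uniqueness. We need no infinitesimal generator, stochastic calculus or outside comparison theorem. The original assumptions leave some quantifiers implicit. We make them explicit and give counterexamples to weaker readings.

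## 1 INTRODUCTION

A residual block (He et al., 2016) is an Euler step of an ordinary differential equation (E, 2017), so the prediction of a deep ResNet follows a transport equation. Injecting noise adds a diffusion term (Wang et al., 2020). The paper (Anonymous), which we call *the source*, asks which equations can arise in this way. It describes a network by an adjustment operator $T_t$ acting on a base classifier, and its Theorem 1 identifies $T_t$ as the solution operator of a convection diffusion equation. The theorem is restated, with modified assumptions, in (Wang et al., 2023; 2024).

The source's proof follows Alvarez et al. (1993). It shows that $(T_tf-f)/t$ converges, using a mollification estimate and an iterated Cauchy estimate. It then represents the limit as a nonlinear function of $Df$ and $D^2f$, and finally uses linearity. For existence and uniqueness of the solution it quotes Kolmogorov's backward equation. That result requires $C^2$ data and a Lipschitz *square root* of the diffusion matrix, and the theorem provides neither. For nonlinear time-homogeneous semigroups, Biton (2001) gave a different proof of the theorem of Alvarez et al., based on monotonicity and viscosity methods. Uniqueness remains a separate problem in that approach; see the discussion in (Blessing et al., 2025).

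Is the construction of the generator needed at all? If linearity is used first, only finitely many scalar functions have to converge, and a subsequence is enough. The same subsequence also gives uniqueness.

The ingredients have earlier sources. Defining coefficients by moments goes back to Kolmogorov (1931), and testing positive operators on trigonometric functions to Korovkin (1953). The passage from monotonicity and consistency to a viscosity inequality is that of Barles & Souganidis (1991) and Alvarez et al. (1993). As we recall it, Biton's proof also works with a subsequence of difference quotients, and we claim no priority for that idea. Averaging translates of a solution is Krylov's (2000) device, and Blessing et al. (2025) use convolution in their uniqueness theory for semigroups.

Our contributions are as follows.

- We prove every conclusion of the theorem, including uniqueness. Beyond calculus, the proof uses only the uniform boundedness principle and the Arzelà–Ascoli theorem.
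- We show how the assumptions have to be read. In particular, uniqueness can fail if spatial regularity is imposed on smooth functions alone.

## 2 MAIN RESULTS

### 2.1 General form of PDEs

Let $X$ be the space of bounded uniformly continuous functions on $\mathbb R^d$, with the supremum norm $\|\cdot\|$. Let $C_b^\infty$ be the dense subspace of smooth functions with bounded derivatives of every order, and put $\tau_yf=f(\cdot+y)$. We are given maps $T_{t,s}:X\to X$ for $0\le s\le t\le T$, with $T_{s,s}=I$, and we write $T_t=T_{t,0}$. The following are assumed whenever all times involved lie in $[0,T]$.

**[Locality]** If $f,g\in C_b^\infty$ and $D^\alpha f(x)=D^\alpha g(x)$ for all $|\alpha|\ge0$, then $(T_{s+h,s}f-T_{s+h,s}g)(x)=o(h)$ as $h\downarrow0$.

**[Comparison Principle]** If $f\le g$, then $T_{t,s}f\le T_{t,s}g$.

**[Markov Property]** $T_{s+h}=T_{s+h,s}\circ T_s$.

**[Spatial Regularity]** For each $f\in C_b^\infty$ there is a constant $C_f$ such that, for all $y\in\mathbb R^d$,
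$$\|T_{s+h,s}\tau_yg-\tau_yT_{s+h,s}g\|\le C_f|y|h\qquad\text{for (a) } g=f\ \text{ and (b) } g=T_sf.$$

**[Temporal Regularity]** For each $f\in C_b^\infty$ there is a constant $C_f$ such that
$$\|T_{s+h,s}f-f\|\le C_fh,\qquad \|T_{s+h,s}f-T_{r+h,r}f\|\le C_f|s-r|h.$$

**[Ensemble Additivity]** $T_{t,s}$ is additive and fixes constant functions.

These are the assumptions of the source, with two points made precise.

*Starting times.* The source writes several assumptions for the starting time $0$, and its proof then uses them at every starting time. We state them for every starting time. Otherwise the theorem is false (Examples 1 and 2 in Appendix C).

*The spatial bound.* The source prints the bound $C|y|$, with one constant $C$ and no restriction on the function. **That condition implies ours.** Replacing $g$ by $ng$ and letting $n\to\infty$ shows that the left side is zero. If the constant is instead allowed to depend on $f$, the factor $h$ is indispensable (Example 3). Step 1 of the source's proof uses this factor, and Wang et al. (2023; 2024) include it. They keep only case (a), which we discuss in Section 2.3.

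**Theorem 1.** *Under these assumptions there are bounded Lipschitz functions $v:\mathbb R^d\times[0,T]\to\mathbb R^d$ and $\sigma:\mathbb R^d\times[0,T]\to\mathbb R^{d\times d}$, with $\sigma$ symmetric and positive semidefinite, such that for every $f\in X$ the function $u(x,t)=T_tf(x)$ is the unique viscosity solution of*
$$\partial_tu=L_tu:=v(x,t)\cdot\nabla u+\frac12\sum_{i,j}\sigma_{ij}(x,t)\,\partial_{ij}u,\qquad u(\cdot,0)=f.\tag{1}$$
*Case (b) of* [Spatial Regularity] *is needed only for uniqueness.*

Here a viscosity solution is a bounded continuous function $w$ on $\mathbb R^d\times[0,T]$, with the given initial value, that has the following property. Whenever $\phi\in C^{2,1}$ and $w-\phi$ has a local maximum at a point with $0<t<T$, we have $\partial_t\phi\le L_t\phi$ at that point. At a local minimum the reverse inequality holds.

The word "positive" in the source must mean semidefinite, since $T_{t,s}=I$ satisfies all the assumptions and forces $\sigma=0$. Appendix A contains the whole proof of Theorem 1.

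### 2.2 Several models

Our spatial assumption allows coefficients that depend on $x$.

**ResNet, Gaussian noise injection and randomized smoothing.** In these models $T_{s+h,s}g(x)=\mathbb E\,g(Y_h^x)$, where $Y^x$ starts at $x$, follows a drift and receives additive noise. Either term may be zero. If the drift is bounded and $\Lambda$-Lipschitz, Gronwall's inequality gives
$$|Y_h^{x+y}-Y_h^x-y|\le(e^{\Lambda h}-1)|y|.$$
So the functions $T_sf$ have a common Lipschitz constant, and both (a) and (b) hold.

**Flows that preserve smoothness.** Suppose that $\{T_sf:0\le s\le T\}$ is bounded in $C_b^\infty$ for each $f\in C_b^\infty$, as for the dropout equation with a $C_b^\infty$ velocity. Then (b) follows from (a) by the uniform boundedness principle.

### 2.3 Uniqueness requires more than case (a)

**Theorem 2.** *There is a semigroup $S_t$ on $X$, with $d=2$, such that $T_{t,s}=S_{t-s}$ satisfies all the assumptions except case (b), and the following hold. Its generator on $C_b^\infty$ is $L=\sum a_{ij}(x)\partial_{ij}$, with $a$ bounded, Lipschitz and positive semidefinite. The equation $\partial_tu=Lu$ has two different viscosity solutions with the same initial value in $X$.*

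Thus (a) alone gives every conclusion of Theorem 1 except uniqueness, and uniqueness for the resulting equation can fail. Theorem 2 is proved in Appendix B and plays no part in the proof of Theorem 1.

## 3 CONCLUDING REMARKS

One use of compactness replaces the source's two convergence steps, and one Taylor inequality replaces its nonlinear representation of the generator. The resulting consistency statement is then used twice. Applied to a test function, it gives the equation. Applied to the mollified solution, it gives uniqueness.

## REFERENCES

L. Alvarez, F. Guichard, P.-L. Lions, and J.-M. Morel. Axioms and fundamental equations of image processing. *Arch. Rational Mech. Anal.*, 123:199–257, 1993.

Anonymous. A framework of deep neural networks via the solution operator of partial differential equations. Manuscript under double-blind review.

G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.*, 4:271–283, 1991.

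S. Biton. Nonlinear monotone semigroups and viscosity solutions. *Ann. Inst. H. Poincaré C*, 18:383–402, 2001.

J. Blessing, R. Denk, M. Kupper, and M. Nendel. Convex monotone semigroups and their generators with respect to Γ-convergence. *J. Funct. Anal.*, 288:110841, 2025.

W. E. A proposal on machine learning via dynamical systems. *Commun. Math. Stat.*, 5:1–11, 2017.

K. He, X. Zhang, S. Ren, and J. Sun. Deep residual learning for image recognition. In *CVPR*, 2016.

A. Kolmogorov. Über die analytischen Methoden in der Wahrscheinlichkeitsrechnung. *Math. Ann.*, 104:415–458, 1931.

P. P. Korovkin. On convergence of linear positive operators in the space of continuous functions. *Dokl. Akad. Nauk SSSR*, 90:961–964, 1953.

N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields*, 117:1–16, 2000.

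H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

B. Wang, B. Yuan, Z. Shi, and S. Osher. EnResNet: ResNets ensemble via the Feynman–Kac formalism for adversarial defense and beyond. *SIAM J. Math. Data Sci.*, 2:559–582, 2020.

T. Wang, W. Tao, C. Bao, and Z. Shi. An axiomatized PDE model of deep neural networks. arXiv:2307.12333, 2023.

T. Wang, C. Bao, and Z. Shi. Convection-diffusion equation: A theoretically certified framework for neural networks. arXiv:2403.15726, 2024.

# APPENDIX

## A PROOF OF THEOREM 1

*Proof.* By [Comparison Principle] and [Ensemble Additivity], each $T_{t,s}$ is an additive contraction, and hence linear. For $0<h\le T$ put
$$A_t^h=\frac{T_{t+h,t}-I}{h}\quad(0\le t\le T-h),\qquad A_t^h=A_{T-h}^h\quad(T-h<t\le T).$$

**Step 1. The coefficients.** By [Temporal Regularity] and the uniform boundedness principle on the Fréchet space $C_b^\infty$, there are $K$ and $k$, independent of $h$ and $t$, such that
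$$\|A_t^hg\|\le K\|g\|_{C^k}\qquad(g\in C_b^\infty).\tag{2}$$
Moreover:

**(A1)** For $g\in C_b^\infty$, the functions $(x,t)\mapsto A_t^hg(x)$ are bounded and Lipschitz, uniformly in $h$.

In $t$, this is [Temporal Regularity]. In $x$, it follows from [Spatial Regularity] (a), the bound (2) and the identity
$$\tau_yA_t^hg-A_t^hg=(\tau_yA_t^h-A_t^h\tau_y)g+A_t^h(\tau_yg-g).$$

Let $p_i^x(y)=\sin(y_i-x_i)$ and define
$$v_i^h(x,t)=A_t^h(p_i^x)(x),\qquad \sigma_{ij}^h(x,t)=A_t^h(p_i^xp_j^x)(x).$$
Since $p_i^x(y)=\cos x_i\sin y_i-\sin x_i\cos y_i$, (A1) shows that $v^h$ and $\sigma^h$ are bounded and Lipschitz, uniformly in $h$. By Arzelà–Ascoli, they converge locally uniformly along some sequence $h_n\downarrow0$ to bounded Lipschitz functions $v$ and $\sigma$.

On functions that vanish at $x$, the functional $g\mapsto A_t^hg(x)$ preserves order, by [Comparison Principle]. Applying it to $(\sum_i\xi_ip_i^x)^2$ gives $\xi^\top\sigma^h\xi\ge0$. So the symmetric matrix $\sigma$ is positive semidefinite.

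**Step 2. Consistency.** We claim:

**(A2)** If $x_n\to x$, $t_n\to t<T$ and $g_n\to g$ in $C_b^\infty$, then $A_{t_n}^{h_n}g_n(x_n)\to L_tg(x)$.

By (2) and (A1), we may assume $(x_n,t_n,g_n)=(x,t,g)$. By Taylor's formula, the bounded function
$$R=g-g(x)-\sum_i\partial_ig(x)\,p_i^x-\frac12\sum_{i,j}\partial_{ij}g(x)\,p_i^xp_j^x$$
is $O(|y-x|^3)$ as $y\to x$. So for each $\varepsilon>0$ there is $\chi\in C_b^\infty$, vanishing near $x$, with $|R|\le\varepsilon\sum_i(p_i^x)^2+\chi$ on $\mathbb R^d$. Both sides vanish at $x$, and therefore
$$|A_t^hR(x)|\le\varepsilon\operatorname{tr}\sigma^h(x,t)+A_t^h\chi(x).$$
The last term tends to $0$ with $h$ by [Locality]. As $\varepsilon$ is arbitrary, $A_t^hR(x)\to0$. Substituting the definition of $R$ and taking $h=h_n$ proves (A2).

**Step 3. The equation.** Write $u(t)=T_tf$, so that $\|u(t)\|\le\|f\|$. We first check continuity in time. Let $\rho_\varepsilon$ be a smooth probability density supported in $\{|y|\le\varepsilon\}$, and set
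$$U(t)=\int\rho_\varepsilon(y)\,\tau_yu(t)\,dy.$$
If $f\in C_b^\infty$, then $u(t)=f+tA_0^tf$ is Lipschitz in $x$, uniformly in $t$, by (A1). Hence $\|U(t)-u(t)\|\le C\varepsilon$. Also $\|U(t)\|_{C^k}\le C_\varepsilon$, so (2) gives
$$\|u(t+h)-u(t)\|=\|(T_{t+h,t}-I)u(t)\|\le2C\varepsilon+KC_\varepsilon h.$$
Thus $u\in C([0,T];X)$. By density and contractivity, this holds for every $f\in X$.

Let $u-\phi$ have a local maximum at $(x,t)$, with $0<t<T$. As usual, we may assume that $\phi\in C_b^\infty(\mathbb R^{d+1})$ and $u\le\phi$ everywhere, with equality at $(x,t)$. (Make the maximum strict, approximate $\phi$ locally in $C^{2,1}$ by smooth functions, adjust by a constant, and join to the constant $\|f\|$ with a cutoff. The inequality passes to the limit because $v$ and $\sigma$ are continuous.)

With $t_n=t-h_n$, [Markov Property] and [Comparison Principle] give
$$\phi(x,t)=\big(T_{t,t_n}u(t_n)\big)(x)\le\big(T_{t,t_n}\phi(\cdot,t_n)\big)(x).$$
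Equivalently,
$$\frac{\phi(x,t)-\phi(x,t_n)}{h_n}\le\big(A_{t_n}^{h_n}\phi(\cdot,t_n)\big)(x).$$
By (A2), $\partial_t\phi\le L_t\phi$ at $(x,t)$. Replacing $f$ by $-f$ handles minima. So $u$ is a viscosity solution of (1).

**Step 4. Uniqueness.** It suffices to prove:

**(A3)** If $w$ is a viscosity solution and $w(\cdot,0)\le f\in C_b^\infty$, then $w(\cdot,t)\le T_tf$.

Indeed, suppose $w(\cdot,0)=f_0\in X$. Approximating $f_0$ uniformly from above gives $w(\cdot,t)\le T_tf_0$, and the same argument for $-w$ gives equality.

Fix $\varepsilon>0$, and take $u$ and $U$ as in Step 3. Integrating [Spatial Regularity] (b) against $\rho_\varepsilon$ gives
$$\|U(t+h)-T_{t+h,t}U(t)\|\le C_f\varepsilon h.\tag{3}$$
Here $T_{t+h,t}$ commutes with the integral because $y\mapsto\tau_yu(t)$ is continuous in $X$. Put $U(t)=U(T)$ for $t>T$, and define
$$z_n(t)=\frac1{h_n}\int_t^{t+h_n}U(s)\,ds.$$
Since $U$ is continuous with values in $C_b^\infty$, we have $z_n\in C^{2,1}$, and $z_n(t)\to U(t)$ in $C^2$ uniformly in $t$. By (3),
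$$\partial_tz_n(t)\ge A_t^{h_n}U(t)-C_f\varepsilon\qquad(t\le T-h_n).\tag{4}$$

Because $v$ and $\sigma$ are bounded, we can choose $M>0$, independent of $\varepsilon$, such that
$$\psi=\varepsilon\Big(\sqrt{1+|x|^2}+Mt+\frac1{T-t}\Big)\quad\text{satisfies}\quad\partial_t\psi-L_t\psi\ge(C_f+1)\varepsilon.$$
The functions $w-z_n$ are uniformly bounded. So $w-z_n-\psi$ attains its maximum at a point $(x_n,t_n)$ in a fixed compact subset of $\mathbb R^d\times[0,T)$.

Suppose that $t_n>0$ for infinitely many $n$, and pass to a subsequence of these with $(x_n,t_n)\to(x,t)$. Testing $w$ with $z_n+\psi$ and using (4), we get for large $n$
$$\big(A_{t_n}^{h_n}U(t_n)\big)(x_n)+\varepsilon\le\big(L_{t_n}z_n(t_n)\big)(x_n).$$
By (A2), the left side tends to $(L_tU(t))(x)+\varepsilon$. The right side tends to $(L_tU(t))(x)$, which is a contradiction.

Hence $t_n=0$ for large $n$, and $w-z_n-\psi\le\|f-z_n(0)\|$ on $\mathbb R^d\times[0,T)$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $w\le u$ for $t<T$, and continuity gives it at $t=T$. This proves (A3) and the theorem. □

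## B PROOF OF THEOREM 2

The example is modelled on the classical fact that a squared Bessel process of dimension between $0$ and $2$ can be either absorbed or reflected at the origin.

*Proof.* Use polar coordinates $(r,\theta)$. Let $\zeta(r)$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ for $r\ge1$. For $0<\varepsilon\le1$ put
$$r_\varepsilon=\sqrt{r^2+\varepsilon^2},\qquad a^\varepsilon=\zeta^2\Big(r_\varepsilon I+\frac{xx^\top}{r_\varepsilon}\Big),\qquad L^\varepsilon=\sum a_{ij}^\varepsilon\partial_{ij}.$$
The matrices $a^\varepsilon$ have a common Lipschitz constant. As $\varepsilon\to0$ they converge uniformly to $a=\zeta^2(rI+xx^\top/r)$, with $a(0)=0$. In polar form,
$$L^\varepsilon=\alpha\,\partial_r^2+b\,\partial_r+\frac br\,\partial_\theta^2,\qquad\alpha=\zeta^2\Big(r_\varepsilon+\frac{r^2}{r_\varepsilon}\Big),\quad b=\zeta^2\frac{r_\varepsilon}r.$$
Note that $\alpha\ge0$, $b\ge0$ and $b'\le0$.

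We have $a^\varepsilon=\frac12\Sigma\Sigma^\top$ for the smooth, compactly supported $2\times3$ matrix $\Sigma=\sqrt2\,\zeta\,(r_\varepsilon^{1/2}I,\ r_\varepsilon^{-1/2}x)$. We use the following standard facts about $dY=\Sigma(Y)\,dB$ with such coefficients (Kunita, 1990). The operators $P_t^\varepsilon g(x)=\mathbb E\,g(Y_t^x)$ form a positive linear semigroup on $X$ that fixes constants. For $g\in C_b^\infty$, the function $P_t^\varepsilon g(x)$ is smooth on $\mathbb R^2\times[0,\infty)$, and
$$\partial_tP_t^\varepsilon g=L^\varepsilon P_t^\varepsilon g=P_t^\varepsilon L^\varepsilon g.$$
Points with $r\ge1$ do not move, so paths that start in the closed unit disc stay in it.

**Step 1. A gradient bound independent of $\varepsilon$.** Fix $f\in C_b^\infty$, and let $g=L^\varepsilon f$ and $z=P_t^\varepsilon g$. Both vanish for $r\ge1$. Write $g_m(r)$ and $z_m(r,t)$ for their Fourier coefficients in $\theta$. The gradients of $g$ and of $\partial_\theta^4g=L^\varepsilon\partial_\theta^4f$ are bounded independently of $\varepsilon$. Hence
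$$|g_m'|\le M_m:=C_f/(1+m^4).$$
Let $Z$ be the real or imaginary part of $\pm z_m$. Then
$$Z_t=\alpha Z''+bZ'-m^2bZ/r.$$
At $r=0$ we have $Z=0$ if $m\ne0$, and $Z'=0$ if $m=0$.

We use an elementary maximum principle. Suppose that a smooth function $q(r,t)$ on $[0,1]\times[0,\infty)$ is nonpositive for $t=0$ and for $r\in\{0,1\}$. Suppose also that $q_t\le\alpha q''+c(r)q'$ wherever $q>0$, for some function $c$. Then $q\le0$, since for $\delta>0$ the function $q-\delta t$ cannot have a positive maximum on any $[0,1]\times[0,t_0]$.

For $m\ne0$, the function $q=Z-M_mr$ satisfies
$$q_t=\alpha q''+bq'+b(M_m-m^2Z/r).$$
The last term is nonpositive where $q>0$. Applying the principle for both signs of $Z$ gives $|Z|\le M_mr$.

For every $m$, the function $q=Z'-(1+m^2)M_m$ is now nonpositive for $t=0$ and for $r\in\{0,1\}$. It satisfies
$$q_t=\alpha q''+(\alpha'+b)q'+b'\Big(Z'-m^2\frac Zr\Big)-\frac{m^2b}r\Big(Z'-\frac Zr\Big).$$
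The last two terms are nonpositive where $q>0$, so $|Z'|\le(1+m^2)M_m$. Summing over $m$,
$$\|\nabla P_t^\varepsilon L^\varepsilon f\|\le2\sum_m(1+|m|+m^2)M_m\le C_f'.\tag{5}$$

**Step 2. The semigroup.** By (5), the functions
$$P_t^\varepsilon f-f=\int_0^tP_s^\varepsilon L^\varepsilon f\,ds$$
have Lipschitz constant at most $C_f't$ in $x$. They are also uniformly Lipschitz in $t$. Apply Arzelà–Ascoli and a diagonal argument to countably many smooth $f$ that are dense in the continuous functions on the closed disc. By contractivity, along some sequence $\varepsilon\to0$ we get $P_t^\varepsilon f\to S_tf$ in $X$ for every $f\in X$, locally uniformly in $t$.

The limit is a strongly continuous, positive linear semigroup that fixes constants. For $f\in C_b^\infty$,
$$S_tf-f=\int_0^tS_sLf\,ds,\qquad\operatorname{Lip}(S_tf-f)\le C_f't.\tag{6}$$
Thus $(S_hf-f)/h\to Lf$ uniformly, which gives [Locality]. The first temporal bound follows from (6), and the second is trivial. Case (a) of [Spatial Regularity] follows from (6) and
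$$S_h\tau_yf-\tau_yS_hf=(S_h-I)(\tau_yf-f)-(\tau_y-I)(S_hf-f).$$

**Step 3. Two solutions.** Let $w=\min(\sqrt r,1)$. Steps 1–3 of Appendix A do not use case (b), and here they give $v=0$ and $\sigma=2a$. So $S_tw$ is a viscosity solution of $\partial_tu=Lu$.

The stationary function $w$ is also a viscosity solution. For $0<r<1$ it is smooth, and $Lw=\zeta^2(2rw''+w')=0$. At every other point $a=0$, and a test function touching a stationary function has zero time derivative.

It remains to show that the two solutions differ. The function $r_\varepsilon$ is convex and $r_\varepsilon\Delta r_\varepsilon=2-r^2/r_\varepsilon^2\ge1$, so $L^\varepsilon r_\varepsilon\ge\zeta^2$. On the disc, $w\ge r_\varepsilon-\varepsilon$, and the right side vanishes at the origin. Since only values on the disc matter,
$$P_t^\varepsilon w(0)\ge\int_0^tP_s^\varepsilon(\zeta^2)(0)\,ds.$$
Passing to the limit, and using $\zeta(0)=1$ and strong continuity, gives $S_tw(0)>0=w(0)$ for $t>0$. □

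## C OTHER READINGS OF THE ASSUMPTIONS

In each example $d=1$, one assumption is weakened, and the others hold.

**Example 1: [Locality] only at $s=0$.** Let $T_{t,s}=\exp\big(\tfrac12(t^2-s^2)(\tau_1-I)\big)$. Then $T_hf-f=O(h^2)$, so locality holds at $s=0$. Applying (1) to $\cos\xi x$ and $\sin\xi x$ would give $t(e^{i\xi}-1)=iv\xi-\frac12\sigma\xi^2$ for all $\xi$. This is impossible for $t>0$.

**Example 2: the second temporal bound only at $r=0$.** Let $B(t)=\int_0^ts\sin(1/s)\,ds$ and $T_{t,s}=\tau_{B(t)-B(s)}$. The weakened bound holds because $|B(s+h)-B(s)-B(h)|\le3sh$. To see this, assume $h\le s$ by symmetry and use $|B'(t)|\le t$. Equation (1) forces $v=t\sin(1/t)$, which is not Lipschitz.

**Example 3: the spatial bound $C_f|y|$, without the factor $h$.** Let $\Phi_t$ be the flow of $\dot x=\beta(x):=1+\min(\sqrt{|x|},1)$, which is well defined because $\beta\ge1$. Set $T_{t,s}f=f\circ\Phi_{t-s}$. Since $0<\Phi_t'=\beta(\Phi_t)/\beta\le2$, the weakened bound holds in both cases (a) and (b). For $0<x<1$ and small $t>0$, equation (1) forces $v(x,t)=1+\sqrt x$. So $v(\cdot,0)$ cannot be Lipschitz.
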